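\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\perm}{\mathrm{perm}}
\newcommand{\bethe}{\mathrm{bethe}}
\newcommand{\ssink}{\mathrm{scaledsinkhorn}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\VV}{\mathrm{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ds}{\mathbf{K}_{rc}}

\title{The Bethe Permanent of Matrices with Low Rank Outside a Forest\\
and the Exact Ratio for Low Rank Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
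We study how closely the Bethe permanent approximates the permanent of an $N\times N$ non-negative matrix. Anari, Charikar, Shiragur and Sidford (2020) bounded the ratio by $\exp(O(k\log(2N/k)))$ for non-negative rank at most $k$, and a theorem of Lavi (2026) extends this to real rank. We prove the same bound under a weaker hypothesis: the rank need only be at most $k$ outside a set of entries that forms a forest in the bipartite graph of rows and columns. This covers, for example, every non-negative matrix that is a diagonal matrix plus a matrix of rank $k$. Such matrices can have full rank, and on them the scaled Sinkhorn permanent can be off by a factor $e^N$.

For real rank at most $k$ we also determine the worst ratio exactly, whenever $k\le N/2$ or $N$ is even. It is attained by a direct sum of all-ones blocks. More generally we give sharp bounds, for both approximations, in terms of the rank partition of the rows. As an application we find the exact worst-case error of the Bethe approximation to the likelihood of a profile in which every frequency is shared by at least two symbols.
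\end{abstract}

\section{Introduction}

Many quantities that one wants to estimate from samples of a discrete distribution, such as entropy and support size, do not depend on the names of the symbols. A general way to estimate them is to evaluate them on the \emph{profile maximum likelihood} (PML) distribution, which maximizes the probability of the observed multiset of frequencies \cite{OSSVZ04,ADOS16}. That probability is proportional to the permanent of a non-negative matrix with few distinct columns. Vontobel \cite{Von12} proposed replacing this permanent by the Bethe permanent, which is the value of a convex program.

For a general $N\times N$ non-negative matrix, the ratio of the permanent to the Bethe permanent lies between $1$ and $2^{N/2}$ \cite{Gur11,AR19}. Motivated by PML, Anari, Charikar, Shiragur and Sidford \cite{ACSS20} improved the upper bound to $\exp(O(k\log(2N/k)))$ for matrices of non-negative rank at most $k$. They obtained it through the scaled Sinkhorn permanent, a simpler and smaller quantity. Lavi \cite{Lav26a} recently found the largest permanent of a stochastic matrix of real rank at most $k$. His theorem replaces non-negative rank by real rank and gives the exact constant for the scaled Sinkhorn permanent.

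These results do not use the feature that distinguishes the two approximations: the Bethe permanent is exact on forests. Consider the identity matrix plus the matrix with all entries $1/N$. It has full rank, its support contains $4$-cycles, and its doubly stochastic scaling has an entry above $1/2$ in every row. The known bounds in terms of rank, girth or largest entries are therefore all exponential in $N$. This raises the question: \emph{does the low rank guarantee survive when the entries on a forest are changed arbitrarily?} We show that it does. The Bethe permanent is computed from the matrix alone, so the resulting algorithm needs neither the forest nor a low rank completion.

We also ask for the exact constant in the Bethe bound for low rank matrices. For real rank at most $k\le N/2$, we show that the worst matrix consists of $k$ all-ones blocks of nearly equal size. At $k=N/2$ this gives the constant $2^{N/2}$ of Anari and Rezaei \cite{AR19}.

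\paragraph{Organization of the paper:} Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:results} states the results and compares them with earlier work. Section~\ref{sec:forest} treats matrices with low rank outside a forest. Section~\ref{sec:exact} proves the exact bounds and can be read independently of Section~\ref{sec:forest}. Section~\ref{sec:lb} gives the matching examples, and Section~\ref{sec:pml} the application to PML.

\subsection{Overview of Techniques}

For the first result we write $A=S+B$, where $S$ is supported on the forest, and we work with partial matchings. A fraction $\rho$ of $B$ is removed from the edge weights and returned as weights on the uncovered vertices. These vertex weights solve a fixed point equation. At $\rho=0$ the resulting free energy is at least $\log\perm(A)$. At $\rho=1$ only the forest remains, and the fixed point gives a witness for the Bethe permanent.

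The rate at which the free energy decreases is a sum of correlations between uncovered vertices, weighted by $B$. The total influence on any one vertex is at most $1$, and together with low rank this bounds the rate by $O(k/\rho)$. The rate is also at most $N/(1-\rho)$. Integrating the smaller of the two bounds gives $O(k\log(2N/k))$.

For the exact constant we start from the entropy bound of Anari and Rezaei. It is usually applied to the marginals of a random permutation. We instead take the doubly stochastic matrix $P$ that \emph{maximizes} the bound. The optimality conditions express a scaling of $A$ in terms of $P$, and from this we deduce $\|P\|_F^2\le\rank(A)$. It remains to bound the loss in one row in terms of its squared norm. A three-variable argument reduces this to a family of curves, along which a power series has non-negative coefficients. No numerical verification is involved.

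\section{Preliminaries}\label{sec:prelims}

Let $[N]=\{1,\dots,N\}$. Logarithms are natural, $0\log0=0$, and $H$ denotes Shannon entropy. For a matrix $A$ we write $A_i$ for row $i$, $A_I$ for the rows in $I$, and $A_{I,J}$ for a submatrix. By $\rank$ we mean rank over $\R$. The \emph{psd rank} of a non-negative matrix $B$ is the least $k$ such that $B_{ij}=\tr(L_iM_j)$ for some $k\times k$ positive semidefinite matrices $L_i,M_j$. Both ranks are at most the non-negative rank.

Let $\ds$ be the set of $N\times N$ doubly stochastic matrices. For $A\in\R_{\ge0}^{N\times N}$ and $X\in[0,1]^{N\times N}$ put
\[
\UU(A,X)=\sum_{i,j}X_{ij}\log\frac{A_{ij}}{X_{ij}},\qquad \VV(X)=\sum_{i,j}(1-X_{ij})\log(1-X_{ij}).
\]
Terms of $\UU$ with $X_{ij}=0$ vanish, and $\UU=-\infty$ if $X_{ij}>0=A_{ij}$ for some $i,j$.

\begin{defn}
The permanent of $A$ is $\perm(A)=\sum_\sigma\prod_iA_{i\sigma(i)}$, summed over the permutations of $[N]$. The Bethe and scaled Sinkhorn permanents are
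\[
\bethe(A)=\max_{X\in\ds}e^{\UU(A,X)+\VV(X)},\qquad \ssink(A)=\max_{X\in\ds}e^{\UU(A,X)-N}.
\]
\end{defn}

All three quantities are unchanged by transposition and multiplicative over direct sums. Multiplying a row or column by $c>0$ multiplies each of them by $c$. The function $\UU(A,\cdot)+\VV(\cdot)$ is concave on $\ds$ \cite{Von13}, and $\bethe(A)$ can be approximated in deterministic polynomial time \cite{Von13,GS14}.

\begin{lemma}[\cite{Sch98,Gur11,ACSS20}]\label{lem:known}
Every non-negative $A$ satisfies $\ssink(A)\le\bethe(A)\le\perm(A)$.
\end{lemma}

Only upper bounds on $\perm(A)$ remain to be proved, so in the proofs we assume $\perm(A)>0$.

We view a set $F\subseteq[N]\times[N]$ of positions as a bipartite graph between rows and columns. For instance, the diagonal is a forest, and so is the diagonal together with the superdiagonal.

\begin{defn}
A non-negative matrix $A$ has \emph{rank at most $k$ outside $F$} if every submatrix $A_{I,J}$ with $(I\times J)\cap F=\emptyset$ has real rank at most $k$ or psd rank at most $k$.
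\end{defn}

This holds whenever $A$ agrees outside $F$ with a real matrix of rank at most $k$. That matrix may have negative entries on $F$.

\begin{defn}
Let $\lambda=(\lambda_1,\dots,\lambda_k)$ be a partition of $N$ into positive parts. A matrix $A$ \emph{fits} $\lambda$ if
\begin{equation}\label{eq:fit}
\min_{I\subseteq[N]}\big(N-|I|+m\cdot\rank(A_I)\big)\le\sum_{l=1}^k\min(m,\lambda_l)\qquad\text{for all integers }m\ge1.
\end{equation}
\end{defn}

By the matroid union theorem, the left side is the largest number of rows that $m$ linearly independent sets can cover. Its increments form the \emph{rank partition} of Dias da Silva \cite{DdS90}. We only use \eqref{eq:fit} as written, in the following two cases.
\begin{enumerate}
\item[(F1)] If $\rank(A)\le k\le N$, then $A$ fits the partition of $N$ into $k$ parts that differ by at most one. The right side of \eqref{eq:fit} is then $\min(mk,N)$, and we take $I=[N]$ or $I=\emptyset$.
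\item[(F2)] If the rows of $A$ split into groups of identical rows, of sizes $\lambda_1,\dots,\lambda_k$, then $A$ fits $\lambda$. Here we take $I$ to be the union of the groups with $\lambda_l>m$.
\end{enumerate}

\subsection{Profile maximum likelihood}

Consider a sample from the domain $[N]$ in which symbol $j$ occurs $f_j\ge0$ times. Its \emph{profile} $\phi$ is the multiset of non-zero frequencies. Group the symbols by frequency, including frequency zero, and let $\lambda(\phi)$ be the partition of $N$ formed by the sizes of the non-empty groups. For a distribution $p$ on $[N]$ let $A^{p,\phi}_{ij}=p_i^{f_j}$. The probability of observing the profile $\phi$ is
\[
\bbP(p,\phi)=c_{\phi,N}\,\perm(A^{p,\phi}),
\]
where $c_{\phi,N}>0$ does not depend on $p$ \cite[Section 2.1]{ACSS20}. Its Bethe approximation is $\bbP_{\mathrm B}(p,\phi)=c_{\phi,N}\,\bethe(A^{p,\phi})$.

\section{Results}\label{sec:results}

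Our first theorem weakens the hypothesis of the Bethe bound in \cite{ACSS20}.

\begin{theorem}[Bethe permanent approximation for low rank outside a forest]\label{thm:forest}
Let $1\le k\le N$, and let $A\in\R_{\ge0}^{N\times N}$ have rank at most $k$ outside some forest. Then
\[
\bethe(A)\le\perm(A)\le\Big(e+\frac{eN}{16k}\Big)^{16k}\bethe(A)=\exp\Big(O\Big(k\log\frac{2N}{k}\Big)\Big)\bethe(A).
\]
If $A=S+B$, where $S\ge0$ is supported on a forest and $B\ge0$ has real or psd rank at most $k$, then the factor can be replaced by $(e+eN/k)^k$. If $S=0$, this last bound also holds with $\ssink$ in place of $\bethe$.
\end{theorem}

For the matrix in the introduction the theorem gives the factor $e(N+1)$.

Our second theorem gives exact constants when there is no forest. Define
\[
s(m)=\frac{e^m\,m!}{m^m}\quad(m\ge1),\qquad b(m)=\frac{m!}{m^m}\Big(\frac m{m-1}\Big)^{m(m-1)}\quad(m\ge2),\qquad b(1)=\sqrt2 .
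\]
Thus $b(2)=2$ and $b(3)=81/32$. For large $m$ we have $s(m)\sim\sqrt{2\pi m}$ and $b(m)\sim\sqrt{2\pi m/e}$.

\begin{theorem}[Approximation ratios in terms of the rank partition]\label{thm:exact}
If $A\in\R_{\ge0}^{N\times N}$ fits $\lambda$, then
\[
\perm(A)\le\Big(\prod_lb(\lambda_l)\Big)\bethe(A)\qquad\text{and}\qquad\perm(A)\le\Big(\prod_ls(\lambda_l)\Big)\ssink(A).
\]
\end{theorem}

For example, if all but $t$ rows lie in a subspace of dimension $d\le N-t$, the Bethe ratio is at most $2^{t/2}\,O(N/d)^{d/2}$. The next theorem shows that the constants are best possible, and that the forest in Theorem~\ref{thm:forest} cannot be handled by any rescaling of the Sinkhorn permanent.

\begin{theorem}[Lower bounds for the Bethe and scaled Sinkhorn approximations]\label{thm:lb}
For every partition $\lambda$, the second inequality of Theorem~\ref{thm:exact} is an equality for some matrix with positive permanent that fits $\lambda$. The same holds for the first inequality if $\lambda$ has an even number of parts equal to $1$. Otherwise the first inequality is tight up to a factor $\sqrt2$.

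Among matrices of rank at most $1$ outside the diagonal, the ratio $\perm/\ssink$ takes both the value $e^N$ and the value $s(N)=O(\sqrt N)$.
\end{theorem}

The partition in (F1) has $\max(0,2k-N)$ parts equal to $1$, and the extremal matrix in Section~\ref{sec:lb} has rank at most $k$. This gives the following.

\begin{cor}[Exact Bethe ratio for low rank matrices]\label{cor:rank}
Let $1\le k\le N$ and write $N=qk+t$ with $0\le t<k$. Every $A\in\R_{\ge0}^{N\times N}$ of real rank at most $k$ satisfies
\[
\perm(A)\le b(q)^{k-t}\,b(q+1)^t\,\bethe(A).
\]
The constant is best possible if $k\le N/2$ or $N$ is even.
\end{cor}

We do not determine the exact constant when $N$ is odd and $k>N/2$. For profiles we obtain the following.

\begin{theorem}[Bethe approximation of the profile likelihood]\label{thm:pml}
Let $\lambda=\lambda(\phi)$. Every distribution $p$ on $[N]$ satisfies
\[
\bbP_{\mathrm B}(p,\phi)\le\bbP(p,\phi)\le\Big(\prod_lb(\lambda_l)\Big)\bbP_{\mathrm B}(p,\phi).
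\]
If no part of $\lambda$ equals $1$, then no smaller factor works for all $p$.
\end{theorem}

This theorem concerns the likelihood. We make no new claim about algorithms for finding a PML distribution.

\subsection{Related work}

\paragraph{Permanent approximations:} The factor $2^{N/2}$ of \cite{AR19} for deterministic polynomial time algorithms was improved in 2026, first to a smaller base \cite{Ana26,NP26}, and then to $(1+\epsilon)^N$ \cite{DJ26b} and $e^{o(N)}$ \cite{KLM26}. These factors are still $\exp(N^{1-o(1)})$. Dong and Jain \cite{DJ26a} gave optimal bounds on the Bethe ratio in terms of the girth of the whole support. Wu and Vontobel \cite{WV26} studied the ratio for block-structured positive matrices using double covers.

The closest results to ours are those of Lavi and Nguyen. For the balanced partition in (F1), the Sinkhorn half of Theorem~\ref{thm:exact} is Lavi's inequality \cite{Lav26a} after matrix scaling, and we do not claim that case as new. Lavi \cite{Lav26b} later derived it from a packing theorem, which constrains the row maxima of a low rank doubly stochastic matrix.

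Nguyen \cite[Theorem 1.5]{Ngu26} bounds the Bethe ratio by a product of factors, one for each row maximum of the doubly stochastic scaling. When all entries are at most $1/m$, for an integer $m\ge2$, he obtains the sharp constant $b(m)^{N/m}$. Combining his bound with the packing theorem offers another route to Corollary~\ref{cor:rank} when $N/k$ is large. That route loses an exponential factor for small blocks, for instance when $N=3k$, because his row factor jumps to $\sqrt2$ once an entry exceeds $1/3$. For the same reason his bound does not give Theorem~\ref{thm:forest}.

\paragraph{Sources of the techniques:} The recursion for partial matchings goes back to Heilmann and Lieb \cite{HL72}, and its contraction in logarithmic coordinates is the basis of \cite{BGKNT07}. Partial matchings are also used to approximate the permanent in \cite{DJ26b}. Interpolating towards self-consistent fields is similar in spirit to the adaptive interpolation method \cite{BM19}. Sums of row maxima were used to bound permanents in \cite{BSY07}. They are bounded by the real rank by an inequality of Fan and Hoffman \cite{FH54} (see \cite[Section 3.3]{Lav26b}), and by the psd rank by a result of Lee, Wei and de Wolf \cite{LWW17}.

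Lemma~\ref{lem:AR} is due to Anari and Rezaei, and the integral form of their functional appears in \cite{Ngu26}. The first step of Lemma~\ref{lem:row} adapts the equal variable method \cite{Cir07}. The curves it produces also arise when Shannon entropy is compared with collision probability \cite{HT01}.

\paragraph{Profile maximum likelihood:} For $n$ samples, \cite{ACSS20} computes an $\exp(-O(\sqrt n\log n))$-approximate PML distribution in polynomial time. In \cite{ACSS20b} the term $\sqrt n$ is replaced by the number of distinct frequencies. The Sinkhorn analogue of the upper bound in Theorem~\ref{thm:pml} is contained in the proofs for distinct columns in \cite{ACSS20}.

\section{The Bethe permanent for matrices with low rank outside a forest}\label{sec:forest}

Rank enters the proof of Theorem~\ref{thm:forest} through one parameter. For a non-negative matrix $B$, not necessarily square, let
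\[
\kappa(B)=\sup_{r>0}\ \sum_i\max_j\frac{r_iB_{ij}}{\sum_hr_hB_{hj}},
\]
where $r$ ranges over positive weights on the rows and $0/0=0$. We prove the following lemma in Section~\ref{sec:sum} and bound $\kappa$ in Section~\ref{sec:kappa}.

\begin{lemma}\label{lem:main}
Let $A=S+B$ with $S,B\in\R_{\ge0}^{N\times N}$. Suppose that $S$ is supported on a forest and that $\kappa(B)\le\kappa$, where $\kappa>0$. Then
\[
\perm(A)\le(e+eN/\kappa)^{\kappa}\,\bethe(A).
\]
If $S=0$, the same holds with $\ssink$ in place of $\bethe$.
\end{lemma}

\subsection{The Bethe permanent for a forest plus a non-negative matrix}\label{sec:sum}

Let $\cV$ be the set of $2N$ vertices formed by the rows and the columns. We use $i$ for a row, $j$ for a column, and $u,v$ for arbitrary vertices. A matrix $W$ is read as a symmetric weight on pairs of vertices, equal to zero on pairs from the same side. For $W\ge0$, $z\in\R_{>0}^{\cV}$ and $\Lambda\subseteq\cV$, define
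\[
Z[\Lambda]=\sum_{M\text{ a matching inside }\Lambda}\ \prod_{ij\in M}W_{ij}\prod_{u\in\Lambda\text{ not covered by }M}z_u .
\]
Write $Z=Z(W,z)=Z[\cV]$, and put
\[
R_u=\frac{Z[\cV-u]}{Z}=\frac{\partial\log Z}{\partial z_u},\qquad R_{ij}=\frac{Z[\cV-i-j]}{Z}=\frac{\partial\log Z}{\partial W_{ij}}.
\]
If a matching is drawn with probability proportional to its term in $Z$, then $u$ is uncovered with probability $z_uR_u$, and $ij$ is used with probability $W_{ij}R_{ij}$.

\begin{lemma}\label{lem:influence}
Let $K_{uv}=\partial\log R_u/\partial\log z_v$. Then $\sum_v|K_{uv}|\le1$ for every $u$. Moreover, $R_{ij}-R_iR_j=R_iK_{ij}/z_j$ for every row $i$ and column $j$.
\end{lemma}

\begin{proof}
For $u\in\Lambda$ let $R_u[\Lambda]=Z[\Lambda-u]/Z[\Lambda]$. Sorting matchings by the partner of $u$ gives
\[
\frac1{R_u[\Lambda]}=z_u+\sum_{v\in\Lambda-u}W_{uv}\,R_v[\Lambda-u].
\]
Take logarithms and differentiate with respect to $\log z$. The gradient of $-\log R_u[\Lambda]$ is a convex combination of a coordinate vector and the gradients of the functions $\log R_v[\Lambda-u]$. By induction on $|\Lambda|$, it has $\ell_1$ norm at most $1$. The last claim follows from $\partial R_i/\partial z_j=R_{ij}-R_iR_j$.
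\end{proof}

We now set up the interpolation. Fix $\epsilon\in(0,1)$, which will later tend to zero. For $\rho\in[0,1]$ and $r\in\R_{>0}^{\cV}$, let
\begin{equation}\label{eq:path}
W=S+(1-\rho)B,\qquad z_u=\epsilon+\rho\sum_vB_{uv}r_v,\qquad L(\rho,r)=\log Z(W,z)-\rho\sum_{i,j}B_{ij}r_ir_j .
\end{equation}

\begin{lemma}\label{lem:fixed}
For each $\rho\in[0,1]$ there is a unique positive vector $r=r(\rho)$ with $r_u=R_u(W,z)$ for all $u$. It is continuous on $[0,1]$ and continuously differentiable on $(0,1)$.
\end{lemma}

\begin{proof}
We always have $R_u\le1/z_u\le1/\epsilon$. Hence the map $\log r\mapsto\log R$ takes values in the closed convex set $\Omega=(-\infty,\log(1/\epsilon)]^{\cV}$. The Jacobian of $\log r\mapsto\log z$ is non-negative, and its row $u$ sums to $1-\epsilon/z_u$. On $\Omega$ we have $z_u\le\epsilon+\epsilon^{-1}\sum_{i,j}B_{ij}$, so these sums are at most $1-\eta$ for some $\eta>0$ independent of $\rho$.

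By Lemma~\ref{lem:influence}, the Jacobian of $\log r\mapsto\log R$ therefore has $\ell_\infty$ operator norm at most $1-\eta$ on $\Omega$. The contraction principle gives a unique fixed point, which depends continuously on $\rho$. The identity minus the Jacobian is invertible, so the implicit function theorem gives differentiability.
\end{proof}

Let $\Phi(\rho)=L(\rho,r(\rho))$. The next lemma is the main estimate.

\begin{lemma}\label{lem:interp}
We have $\log\perm(A)\le\Phi(1)+\kappa\log(e+eN/\kappa)$.
\end{lemma}

\begin{proof}
At the fixed point,
\[
\frac{\partial L}{\partial r_v}=\rho\sum_uB_{uv}(R_u-r_u)=0 .
\]
So only the explicit dependence on $\rho$ in \eqref{eq:path} contributes to $\Phi'$. For $0<\rho<1$ we get
\[
-\Phi'(\rho)=\sum_{i,j}B_{ij}R_{ij}-\sum_{u,v}R_uB_{uv}r_v+\sum_{i,j}B_{ij}r_ir_j=\sum_{i,j}B_{ij}(R_{ij}-R_iR_j).
\]
We bound this in two ways. A matching has at most $N$ edges, and $(1-\rho)B\le W$, so
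\[
-\Phi'(\rho)\le\frac1{1-\rho}\sum_{i,j}W_{ij}R_{ij}\le\frac N{1-\rho}.
\]
On the other hand, Lemma~\ref{lem:influence} and the inequality $z_j\ge\rho\sum_hr_hB_{hj}$ give
\[
-\Phi'(\rho)=\sum_i\sum_j\frac{r_iB_{ij}}{z_j}K_{ij}\le\sum_i\max_j\frac{r_iB_{ij}}{z_j}\le\frac\kappa\rho .
\]
Use the first bound for $\rho\le\kappa/(N+\kappa)$ and the second for larger $\rho$. Then
\[
\Phi(0)-\Phi(1)\le N\log\Big(1+\frac\kappa N\Big)+\kappa\log\Big(1+\frac N\kappa\Big)\le\kappa\log\Big(e+\frac{eN}\kappa\Big).
\]
Finally, $\Phi(0)=\log Z(A,\epsilon\mathbf 1)\ge\log\perm(A)$.
\end{proof}

Nothing so far has used that $S$ is supported on a forest. That assumption enters through the standard entropy bound on trees.

\begin{lemma}\label{lem:tree}
Let $M$ be a random matching of a forest on $\cV$. Let $x_{ij}=\Pr[ij\in M]$, and let $m_u$ be the probability that $u$ is uncovered. Then
\[
H(M)\le-\sum_{i,j}x_{ij}\log x_{ij}-\sum_um_u\log m_u+\VV(x).
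\]
\end{lemma}

\begin{proof}
Let $\xi_u$ be the edge of $M$ at $u$, or a blank symbol if there is none. Root each tree and reveal the variables $\xi_u$ from the roots down. If $e$ joins $u$ to its parent, the indicator $1_{e\in M}$ is a function of $\xi_u$ and also of the parent's variable. The entropy of $\xi_u$ given the earlier variables is thus at most $H(\xi_u)-H(1_{e\in M})$. The chain rule gives $H(M)\le\sum_uH(\xi_u)-\sum_eH(1_{e\in M})$, which expands to the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Take $\rho=1$, so that $W=S$, and let $r=r(1)$. Let $M$ be the corresponding random matching, with $x$ and $m$ as in Lemma~\ref{lem:tree}. Define
\[
Y_{ij}=B_{ij}r_ir_j,\qquad y_u=\epsilon r_u,\qquad X=x+Y .
\]
The fixed point equation gives $m_u=z_ur_u=y_u+\sum_vY_{uv}$. Hence the entries of $X$ in the row or column $u$ sum to $1-y_u$. It also gives
\[
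\sum_um_u\log\frac{z_u}{m_u}=-\sum_um_u\log r_u=\UU(B,Y)+\sum_uy_u\log\frac\epsilon{y_u}.
\]
We have $\log Z=H(M)+\sum_{i,j}x_{ij}\log S_{ij}+\sum_um_u\log z_u$, so Lemma~\ref{lem:tree} implies
\begin{equation}\label{eq:endpoint}
\Phi(1)\le\UU(S,x)+\UU(B,Y)+\VV(x)-\sum_{i,j}Y_{ij}+\sum_uy_u\log\frac\epsilon{y_u}.
\end{equation}
The log-sum inequality gives $\UU(S,x)+\UU(B,Y)\le\UU(A,X)$. The function $t+(1-t)\log(1-t)$ is increasing on $[0,1]$, so $\VV(x)-\sum_{i,j}Y_{ij}\le\VV(X)$. With Lemma~\ref{lem:interp} we obtain
\begin{equation}\label{eq:witness}
\log\perm(A)-\kappa\log(e+eN/\kappa)\le\UU(A,X)+\VV(X)-\sum_uy_u\log y_u-\Big(\log\frac1\epsilon\Big)\sum_uy_u .
\end{equation}

Now let $\epsilon\to0$. The matrix $X$ stays in the compact set of matrices in $[0,1]^{N\times N}$ that vanish wherever $A$ does. On this set $\UU(A,\cdot)+\VV(\cdot)$ is continuous. Also $y\in[0,1]^{\cV}$, and the left side of \eqref{eq:witness} is finite and independent of $\epsilon$. It follows that $y\to0$. Along a subsequence, $X$ converges to some $X^*\in\ds$. The last term of \eqref{eq:witness} is non-positive, so in the limit the left side is at most $\UU(A,X^*)+\VV(X^*)\le\log\bethe(A)$.

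If $S=0$, then $x=0$ and $Y=X$. The expression $\VV(x)-\sum_{i,j}Y_{ij}$ in \eqref{eq:endpoint} tends to $-N$, and the same limit gives the bound $\UU(A,X^*)-N\le\log\ssink(A)$.
\end{proof}

\subsection{Generalization to low rank outside a forest}\label{sec:kappa}

The following lemma is known \cite{FH54,LWW17}. We include its short proof.

\begin{lemma}\label{lem:kapparank}
If $B\ge0$ has real rank or psd rank at most $k$, then $\kappa(B)\le k$.
\end{lemma}

\begin{proof}
Discard the zero rows and columns and fix $r>0$. Suppose first that $\rank(B)\le k$. Let $j(i)$ be a column attaining the maximum for row $i$, and put
\[
Q_{i'i}=\frac{r_{i'}B_{i'j(i)}}{\sum_hr_hB_{hj(i)}}.
\]
The square matrix $Q$ is column stochastic and has rank at most $k$. It has at most $k$ non-zero eigenvalues, each of modulus at most $1$. The sum to be bounded is $\tr(Q)$, so it is at most $k$.

Suppose instead that $B_{ij}=\tr(L_iM_j)$ with $k\times k$ positive semidefinite factors. Let $G=\sum_ir_iL_i$, let $G^+$ be its pseudoinverse, and put $t_i=r_i\tr(G^+L_i)$. The largest eigenvalue of a positive semidefinite matrix is at most its trace, so $r_iL_i\preceq t_iG$. Hence $r_iB_{ij}\le t_i\sum_hr_hB_{hj}$ for every $j$. Finally, $\sum_it_i=\tr(G^+G)\le k$.
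\end{proof}

Setting the entries on a forest to zero can raise the rank of a matrix to $N$. The next lemma shows that $\kappa$ nevertheless stays $O(k)$.

\begin{lemma}\label{lem:kappaforest}
Let $A$ have rank at most $k$ outside a forest $F$, and let $B$ be obtained from $A$ by setting the entries in $F$ to zero. Then $\kappa(B)\le16k$.
\end{lemma}

\begin{proof}
Fix $r>0$. For each non-zero row $i$ of $B$, let $t_i$ be its term in the definition of $\kappa(B)$, and let $j(i)$ be a column attaining it. Then $B_{ij(i)}>0$, so $(i,j(i))\notin F$.

Root each tree of $F$ and give every vertex an independent fair bit. Select a vertex if its bit is $1$ and its parent, if it has one, has bit $0$. Let $I$ and $J$ be the selected rows and columns. No edge of $F$ joins two selected vertices. Hence $B_{I,J}=A_{I,J}$, and $\kappa(B_{I,J})\le k$ by Lemma~\ref{lem:kapparank}. Restricting to the rows in $I$ can only decrease the denominators in the definition of $\kappa$, so
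\[
\sum_{i\in I:\ j(i)\in J}t_i\le k .
\]
Since $i$ and $j(i)$ are not adjacent in $F$, selecting both of them prescribes at most four bits, with no conflict. This happens with probability at least $1/16$. Taking expectations gives $\sum_it_i\le16k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
The lower bound is Lemma~\ref{lem:known}. For the first upper bound, take $B$ from Lemma~\ref{lem:kappaforest} and apply Lemma~\ref{lem:main} with $S=A-B$ and $\kappa=16k$. The other two claims follow from Lemmas~\ref{lem:main} and~\ref{lem:kapparank} with $\kappa=k$.
\end{proof}

\section{Exact approximation ratios for low rank matrices}\label{sec:exact}

The proof of Theorem~\ref{thm:exact} has three parts. In Section~\ref{sec:wit} we construct a doubly stochastic witness whose row norms are controlled by rank. In Section~\ref{sec:row} we bound the loss in a row of given norm. In Section~\ref{sec:combine} we sum over the rows.

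Order $[N]$ uniformly at random, and let $D_j$ consist of $j$ and all later indices. For a probability vector $p$ write $p(D)=\sum_{j\in D}p_j$, and define
\[
T_j(p)=\exp\big(\E\log p(D_j)\big)\quad(p_j>0),\qquad\Gamma(p)=\sum_{j:\,p_j>0}p_j\log T_j(p).
\]
Deleting zero coordinates does not change these quantities. Generating the order by independent uniform labels shows that, for $D\ni j$,
\[
\Pr[D_j=D]=w_{|D|},\qquad\text{where }w_d=\int_0^1u^{d-1}(1-u)^{N-d}\,du .
\]
With $f(t)=t\log t$, it follows that
\begin{equation}\label{eq:gamma}
\Gamma(p)=\sum_{D\ne\emptyset}w_{|D|}f(p(D)),\qquad\partial_j\Gamma(p)=1+\log T_j(p)\quad(p_j>0).
\end{equation}
For distinct $j,l$ in the support of $p$, the sets containing both indices contribute equally to $\log T_j$ and $\log T_l$. Therefore
\begin{equation}\label{eq:ratio}
\log\frac{T_j(p)}{T_l(p)}=\sum_{D\subseteq[N]\setminus\{j,l\}}w_{|D|+1}\log\frac{p_j+p(D)}{p_l+p(D)} .
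\end{equation}
The weights in \eqref{eq:ratio} sum to $\Pr[l\notin D_j]=1/2$.

\subsection{A witness with small row norms}\label{sec:wit}

\begin{lemma}[{\cite[Section 4]{AR19}}]\label{lem:AR}
Let $\Psi(P)=\UU(A,P)+\sum_i\Gamma(P_i)$. Then $\log\perm(A)\le\max_{P\in\ds}\Psi(P)$.
\end{lemma}

\begin{proof}
Draw a permutation $\sigma$ with probability proportional to its weight, and let $P_{ij}=\Pr[\sigma(i)=j]$. Then $\log\perm(A)=H(\sigma)+\sum_{i,j}P_{ij}\log A_{ij}$. Reveal the rows in an independent uniformly random order. The conditional entropy of $\sigma(i)$ is at most its cross-entropy against $P_i$, restricted to the unused columns and normalized. For fixed $\sigma$ with $\sigma(i)=j$, the set of unused columns is distributed as $D_j$. Hence $H(\sigma)\le\sum_i\Gamma(P_i)-\sum_{i,j}P_{ij}\log P_{ij}$.
\end{proof}

\begin{lemma}\label{lem:witness}
If $P$ maximizes $\Psi$ over $\ds$, then $\sum_{i\in I}\|P_i\|_2^2\le\rank(A_I)$ for every $I\subseteq[N]$.
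\end{lemma}

\begin{proof}
Let $\mathcal E$ be the set of positions that lie on a permutation of positive weight, and let $A^\circ$ be $A$ with all other entries set to zero. We first check that
\begin{equation}\label{eq:circ}
\rank(A^\circ_I)\le\rank(A_I),
\end{equation}
as is done for $I=[N]$ in \cite{Lav26a}. Permute the columns so that the diagonal is positive. Then order the strongly connected components of the directed graph of positive entries topologically. Now $A$ is block triangular, and $A^\circ$ is its block diagonal part. The matrix $A_I$ is block triangular with rectangular diagonal blocks, so its rank is at least the sum of their ranks. This is \eqref{eq:circ}.

\emph{The support of $P$ is $\mathcal E$.} By Birkhoff's theorem the support is contained in $\mathcal E$. Averaging the permutations of positive weight gives some $Q\in\ds$ with support exactly $\mathcal E$. Put $q_i=\sum_{j:P_{ij}=0}Q_{ij}$, and replace $P$ by $(1-\delta)P+\delta Q$. The term $\UU$ increases by $\delta\log(1/\delta)\sum_iq_i+O(\delta)$.

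In the formula \eqref{eq:gamma} for $\Gamma(P_i)$, the terms in which $D$ meets the support of $P_i$ change by $O(\delta)$. The other terms decrease in total by
\[
\delta\log(1/\delta)\sum_{j:\,P_{ij}=0}Q_{ij}\Pr[P_i(D_j)=0]+O(\delta)\le\tfrac12q_i\,\delta\log(1/\delta)+O(\delta).
\]
If some $q_i$ were positive, $\Psi$ would increase for small $\delta$. So every $q_i$ is zero.

\emph{The optimality conditions.} As a function of the entries in $\mathcal E$, the objective $\Psi$ is smooth near $P$. By \eqref{eq:gamma}, there are Lagrange multipliers $\alpha_i,\beta_j$ with
\[
\log A_{ij}-\log P_{ij}+\log T_j(P_i)=\alpha_i+\beta_j\qquad\text{for }(i,j)\in\mathcal E.
\]
Define $C_{ij}=P_{ij}/T_j(P_i)$ on $\mathcal E$ and $C_{ij}=0$ elsewhere. Then $C$ is a positive row and column scaling of $A^\circ$. By \eqref{eq:circ}, $\rank(C_I)\le\rank(A_I)$.

\emph{The row norms.} Fix $i$ and write $p=P_i$. For $j$ in the support of $p$, put $h_j=C_{ij}^2/p_j=p_j/T_j(p)^2$. If $p_j\ge p_l$, each logarithm on the right of \eqref{eq:ratio} is at most $\log(p_j/p_l)$. Since the weights sum to $1/2$, we get $h_j\ge h_l$. Thus $\sum_{j,l}p_jp_l(p_j-p_l)(h_j-h_l)\ge0$, which rearranges to
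\[
\|P_i\|_2^2\le\sum_jP_{ij}\frac{C_{ij}^2}{\|C_i\|_2^2}.
\]
Let $\Pi$ be the orthogonal projection onto the row space of $C_I$. For $i\in I$ we have $C_{ij}=\langle C_i,\Pi e_j\rangle$, so $C_{ij}^2\le\|C_i\|_2^2\,\Pi_{jj}$. The columns of $P$ sum to $1$, and therefore
\[
\sum_{i\in I}\|P_i\|_2^2\le\sum_j\Pi_{jj}\sum_{i\in I}P_{ij}\le\tr(\Pi)\le\rank(A_I).\qedhere
\]
\end{proof}

\subsection{The loss in one row}\label{sec:row}

We treat the two approximations together, with $\theta=0$ for scaled Sinkhorn and $\theta=1$ for Bethe. Put
\[
\psi_\theta(p)=\Gamma(p)+(1-\theta)-\theta\sum_jf(1-p_j).
\]
Using a maximizer $P$ of $\Psi$ as the witness in both approximations, Lemma~\ref{lem:AR} gives
\begin{equation}\label{eq:loss}
\log\frac{\perm(A)}{\ssink(A)}\le\sum_i\psi_0(P_i),\qquad\log\frac{\perm(A)}{\bethe(A)}\le\sum_i\psi_1(P_i).
\end{equation}
Let $\ell_0(m)=\log s(m)$ and $\ell_1(m)=\log b(m)$. Let $g_\theta$ be the function on $(0,1]$ that interpolates linearly between the values $g_\theta(1/m)=\ell_\theta(m)/m$ for $m=1,2,\dots$.

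\begin{lemma}\label{lem:row}
Every probability vector $p$ satisfies $\psi_\theta(p)\le g_\theta(\|p\|_2^2)$ for $\theta\in\{0,1\}$.
\end{lemma}

\begin{proof}
If $p$ is uniform on $m$ points, then $\Gamma(p)=\frac1m\log(m!/m^m)$. The claim is then an equality, except when $\theta=m=1$, where it reads $0\le\frac12\log2$. In general we may assume, by compactness, that $p$ maximizes $\psi_\theta$ among the probability vectors in $\R^N$ with the same norm.

\emph{Step 1: $p$ has no three coordinates $a_1>a_2\ge a_3>0$.} Suppose it does. Replace them by the roots of $(t-a_1)(t-a_2)(t-a_3)+\delta$. For small $\delta>0$, this cubic has signs $-,+,-,+$ at the points $0$, $a_2$, $(a_1+a_2)/2$, $a_1$. So its roots are positive and distinct. They have the same sum and sum of squares as before, and they tend to the original values as $\delta\to0$. We keep the names $a_h$ for the moving roots and show that $d\psi_\theta/d\delta>0$, which contradicts maximality.

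We have $da_h/d\delta=-1/\prod_{h'\ne h}(a_h-a_{h'})$. For a smooth function $G$, the derivative of $\sum_hG(a_h)$ is therefore minus the second divided difference of $G'$ at $a=(a_1,a_2,a_3)$. The second divided difference of $-\log$ at positive points $t=(t_1,t_2,t_3)$ is
\[
\Delta(t)=\int_0^\infty\frac{d\tau}{(\tau+t_1)(\tau+t_2)(\tau+t_3)},
\]
which is positive, symmetric and strictly decreasing in each argument. For a constant $y$, added coordinatewise, we get
\[
\frac d{d\delta}\sum_hf(y+a_h)=\Delta(y+a),\qquad\frac d{d\delta}\sum_hf(y-a_h)=-\Delta(y-a).
\]
In particular, the term $-\theta\sum_jf(1-p_j)$ has non-negative derivative.

In \eqref{eq:gamma}, only the sets containing exactly one or two of the three moving coordinates vary. Let $\Sigma=a_1+a_2+a_3$, and let $D$ range over the subsets of the other $N-3$ indices. Then
\[
\frac{d\Gamma}{d\delta}=\sum_D\Big(w_{|D|+1}\,\Delta(p(D)+a)-w_{|D|+2}\,\Delta(p(D)+\Sigma-a)\Big).
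\]
With indices taken cyclically, $\Sigma-a_h>a_{h+1}$. Hence $\Delta(p(D)+\Sigma-a)<\Delta(p(D)+a)$, and
\[
\frac{d\Gamma}{d\delta}>\sum_D\big(w_{|D|+1}-w_{|D|+2}\big)\Delta(p(D)+a)=\int_0^1(1-2u)\,(1-u)\,\E\,\Delta\big(p(D^u)+a\big)\,du .
\]
Here $D^u$ contains each of the other indices independently with probability $u$. The function $(1-u)\,\E\,\Delta(p(D^u)+a)$ is non-increasing in $u$. Pairing $u$ with $1-u$ shows that the integral is non-negative. This completes Step 1.

\emph{Step 2: the remaining vectors.} By Step 1, either $p$ is uniform on its support, or its non-zero coordinates are
\[
\big(\underbrace{t,\dots,t}_{m},\,(1-y)t\big),\qquad t=\frac1{m+1-y},
\]
for some $m\ge1$ and $y\in(0,1)$. If $\theta=m=1$, then $\psi_1(p)=\frac12H(p)\le\frac12\log2$, which is the value of $g_1$ on $[\frac12,1]$. We exclude this case from now on.

As $y$ runs from $0$ to $1$, the quantity $\chi=\|p\|_2^2$ increases from $1/(m+1)$ to $1/m$. At both ends the vector is uniform and $\psi_\theta=g_\theta(\chi)$. It is thus enough to show that $\psi_\theta$ is a convex function of $\chi$ along this curve.

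Along the curve, $d\chi=2myt\,dt$ and $d\psi_\theta=m(\partial_1\psi_\theta-\partial_{m+1}\psi_\theta)\,dt$. In a random order of the $m+1$ coordinates, the probability that $D_1$ has $c$ elements and omits $m+1$ is
\[
\omega_c=\frac{m+1-c}{m(m+1)},\qquad1\le c\le m .
\]
We also have $1-t=(m-y)t$ and $1-(1-y)t=mt$. By \eqref{eq:gamma} and \eqref{eq:ratio},
\[
\partial_1\psi_\theta-\partial_{m+1}\psi_\theta=-\sum_{c=1}^m\omega_c\log\Big(1-\frac yc\Big)+\theta\log\Big(1-\frac ym\Big).
\]
Expanding the logarithms gives
\[
2\,\frac{d\psi_\theta}{d\chi}=(m+1-y)\sum_{n\ge1}\frac{\gamma_n}n\,y^{n-1},\qquad\gamma_n=\sum_{c=1}^m\frac{\omega_c}{c^n}-\frac\theta{m^n}.
\]
For $n\ge1$, the coefficient of $y^n$, multiplied by $n(n+1)$, is
\[
n(m+1)\gamma_{n+1}-(n+1)\gamma_n=\sum_c\frac{\omega_c(m+1-2c)}{c^{n+1}}+(n-1)\sum_c\frac{\omega_c(m+1-c)}{c^{n+1}}-\theta\,\frac{n-m}{m^{n+1}} .
\]
The first sum is non-negative: pair $c$ with $m+1-c$ and use that $\omega_c/c^{n+1}$ is decreasing. The second sum is at least its first term, which is $m/(m+1)$. The whole expression is therefore at least
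\[
(n-1)\Big(\frac m{m+1}-\frac\theta{m^2}\Big)\ge0 .
\]
So $d\psi_\theta/d\chi$ is non-decreasing in $y$, and hence in $\chi$, as required.
\end{proof}

\subsection{Summing over the rows}\label{sec:combine}

\begin{lemma}\label{lem:concave}
With $\ell_\theta(0)=0$, the sequence $\ell_\theta(0),\ell_\theta(1),\ell_\theta(2),\dots$ is increasing and concave for $\theta\in\{0,1\}$.
\end{lemma}

\begin{proof}
We have $\ell_0(1)=1$, and $\ell_0(m+1)-\ell_0(m)=1-m\log(1+1/m)$ for $m\ge1$. These increments are positive and decreasing. For $m\ge2$, expanding $\log(1-1/m)$ gives
\[
\ell_1(m)=\ell_0(m)-\sum_{n\ge1}\frac{m^{1-n}}{n(n+1)},
\]
so $\ell_1$ is increasing and concave on $m\ge2$. Its first three increments are $\frac12\log2$, $\frac12\log2$ and $\log\frac{81}{64}$, and $\frac{81}{64}<\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $\theta$. Put $c_m=2\ell_\theta(m)-\ell_\theta(m-1)-\ell_\theta(m+1)$ for $1\le m<N$, and put $c_N=\ell_\theta(N)-\ell_\theta(N-1)$. These numbers are non-negative by Lemma~\ref{lem:concave}. For $d\in[N]$ and $\chi\in[1/N,1]$ we have
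\[
\ell_\theta(d)=\sum_{m=1}^Nc_m\min(m,d),\qquad g_\theta(\chi)=\sum_{m=1}^Nc_m\min(m\chi,1).
\]
The first identity follows by comparing increments. The two sides of the second agree at the points $1/d$ and are linear in between.

Let $P$ maximize $\Psi$ and put $\chi_i=\|P_i\|_2^2$. By Lemma~\ref{lem:witness}, every $I\subseteq[N]$ satisfies
\[
\sum_i\min(m\chi_i,1)\le N-|I|+m\cdot\rank(A_I).
\]
Minimize over $I$ and use \eqref{eq:fit}. Together with Lemma~\ref{lem:row}, this gives
\[
\sum_i\psi_\theta(P_i)\le\sum_mc_m\sum_i\min(m\chi_i,1)\le\sum_mc_m\sum_l\min(m,\lambda_l)=\sum_l\ell_\theta(\lambda_l).
\]
The theorem now follows from \eqref{eq:loss}.
\end{proof}

\section{Lower bounds for the Bethe and scaled Sinkhorn approximations}\label{sec:lb}

The examples are direct sums of all-ones matrices, as in \cite{ACSS20}.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\mathbf J_m$ be the $m\times m$ all-ones matrix. Both objectives are concave and invariant under permutations of the columns, so both are maximized at $\mathbf J_m/m$. Hence
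\[
\perm(\mathbf J_m)=m!,\qquad\ssink(\mathbf J_m)=m^me^{-m},\qquad\bethe(\mathbf J_m)=m^m(1-1/m)^{m(m-1)},
\]
with $\bethe(\mathbf J_1)=1$. The Sinkhorn ratio is $s(m)$ for all $m$, and the Bethe ratio is $b(m)$ for $m\ge2$.

The matrix $\bigoplus_l\mathbf J_{\lambda_l}$ fits $\lambda$ by (F2), and its Sinkhorn ratio is $\prod_ls(\lambda_l)$. For the Bethe ratio, pair up as many blocks of size $1$ as possible and replace each pair by $\mathbf J_2$. The new matrix still fits $\lambda$, by (F2) and the inequality $\min(m,2)\le2\min(m,1)$. Since $b(2)=b(1)^2$, its Bethe ratio is $\prod_lb(\lambda_l)$ if no block of size $1$ is left over. Otherwise it is smaller by the factor $\sqrt2$.

Finally, the identity matrix and $\mathbf J_N$ both have rank at most $1$ outside the diagonal. Their Sinkhorn ratios are $s(1)^N=e^N$ and $s(N)$.
\end{proof}

Since $\log b(m)=\Theta(\log(2m))$, the examples for balanced partitions also show that the exponent in Theorem~\ref{thm:forest} has the right order for all $N\ge2$ and $1\le k\le N$.

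\section{The Bethe approximation of the profile likelihood}\label{sec:pml}

\begin{proof}[Proof of Theorem~\ref{thm:pml}]
Columns of $A^{p,\phi}$ with equal frequencies are identical, so the transpose fits $\lambda$ by (F2). The two inequalities follow from Lemma~\ref{lem:known} and Theorem~\ref{thm:exact}.

For sharpness, take $p_i$ proportional to $e^{\tau f_i}$. Up to row and column scalings, which do not change the ratio, $A^{p,\phi}$ equals the matrix
\[
A^\tau_{ij}=e^{-\tau(f_i-f_j)^2/2}.
\]
After reordering the symbols, $A^\tau$ decreases to $A^\infty=\bigoplus_l\mathbf J_{\lambda_l}$ as $\tau\to\infty$. In particular $\perm(A^\tau)\to\perm(A^\infty)$.

Let $X^\tau$ attain $\bethe(A^\tau)$, and pass to a subsequence along which $X^\tau$ converges to some $X$. Since $\bethe(A^\tau)\ge\bethe(A^\infty)>0$, the mass of $X^\tau$ outside the blocks tends to zero. So $X$ is supported on the blocks. Since $\log A^\tau_{ij}\le0$, we get
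\[
\limsup\log\bethe(A^\tau)\le\UU(A^\infty,X)+\VV(X)\le\log\bethe(A^\infty).
\]
The ratio $\bbP/\bbP_{\mathrm B}$ therefore tends to $\perm(A^\infty)/\bethe(A^\infty)$. By Section~\ref{sec:lb}, this equals $\prod_lb(\lambda_l)$ when no part of $\lambda$ is $1$.
\end{proof}

\end{document}
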